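\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{result}{Result}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\yn}{\mathbf{y}_n}
\newcommand{\en}{\mathbf{e}_n}
\newcommand{\mun}{\boldsymbol{\mu}_n}
\newcommand{\Xn}{\mathbf{X}_n}
\newcommand{\Xa}{\mathbf{X}_\alpha}
\newcommand{\Ba}{\boldsymbol{\beta}_\alpha}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ac}{{\alpha_c}}
\newcommand{\ab}{{\bar\alpha}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}

\title{The Exact Growth Exponent for Consistent Variable Selection\\ with Mixtures of $g$-priors under General Errors}
\author{Claude}
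\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study selection among all $2^p$ linear models, with $p$ of order $n^b$, under scaled inverse chi-square mixtures of $g$-priors. For normal errors, Mukhopadhyay (2015) proved consistency when $b<2/5$ or $b<1/2$, depending on the degrees of freedom of the mixture. We find the exact critical value of $b$ for every error distribution with finite variance and every bound $\rho/\log n$, $0<\rho\le\infty$, on the leverages. Below this value the posterior probability of the true model tends to one for every design obeying the bound. Above it, the probability tends to zero for some such design. The critical value is an explicit transform of the cumulant generating function of the errors, and in general it differs from the value for normal errors. For leverages of smaller order we give a necessary and sufficient tail condition. We also weaken the separation assumption to its optimal exponent. The main tool is a sharp exponential inequality for independent errors projected on a subspace.
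\end{abstract}

\section{Introduction}
Suppose that $n$ observations are made on a response and on $p<n-1$ candidate regressors. We collect them in a vector $\yn$ and a non-random matrix $\Xn=(\bx_1,\dots,\bx_p)$ with centered, linearly independent columns. The data satisfy
\begin{equation}\label{model}
\yn=\mun+\en,
\end{equation}
where $\mun$ is the mean and $\en=(e_1,\dots,e_n)'$ is the noise. A subset $\alpha$ of $\{1,\dots,p\}$, of size $p(\alpha)$, defines the model
\[
M_\alpha:\quad \mun=\beta_0\one+\Xa\Ba ,
\]
in which $\Xa$ contains the columns listed in $\alpha$. We write $\cA$ for the collection of all $2^p$ subsets.

The analyst uses a normal likelihood with variance $\sigma^2$, model probabilities $p(M_\alpha)$, and a mixture of the $g$-priors of \citet{Z86}:
\begin{equation}\label{prior}
p(\beta_0,\sigma^2\mid M_\alpha)=\sigma^{-2},\qquad
\Ba\mid\beta_0,\sigma^2,g,M_\alpha\sim N\big(\mathbf 0,g\sigma^2(\Xa'\Xa)^{-1}\big),\qquad g\sim\pi .
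\end{equation}
If $m_\alpha(\yn)$ is the resulting marginal density, then $p(M_\alpha\mid\yn)$ is proportional to $p(M_\alpha)m_\alpha(\yn)$. We ask how fast $p$ may grow if this posterior is to concentrate on the true model. The errors need not be normal.

Mixtures of this kind go back to \citet{ZS80}, and \citet{L08} studied their consistency for fixed $p$. For growing $p$, \citet{M15} proposed a scaled inverse chi-square density $\pi$ with scale $n^2$ and $\nu$ degrees of freedom. Her main result, Theorem 3.1, assumes normal errors and $p=O(n^b)$. It gives consistency for $b<2/5$ if $\nu=1$ and for $b<1/2$ if $\nu=p$. For non-normal errors she proves consistency within a chain of $p+1$ nested models. A journal version is \citet{MS17}; our comparisons refer to the 2015 text.

Several other results are close to this one. \citet{SC11} give sufficient growth conditions for a related hierarchical prior. For normal errors, a fixed true model and Bernoulli model priors, \citet{MGC15} place the threshold of the Zellner--Siow prior at $b=1/2$. \citet{WM18} study a generalized $g$-prior and also consider non-normal errors. \citet{YWJ16} treat fixed $g$ with sparsity priors. Also for fixed $g$, \citet{R22} obtains nearly optimal bounds on the posterior probabilities of overfitted models under normal errors, and our exponents in the normal case are the ones these bounds suggest. For penalized least squares, sufficient conditions are given by \citet{KKC12}, \citet{S14} and \citet{ZLY26}. Of these, \citet{S14} is the nearest to our work. His condition on the penalty of a modified BIC involves the ratio of the sub-Gaussian parameter of the errors to their variance.

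To our knowledge, the exact threshold has not been found when it depends on the error distribution. We show that it is governed jointly by this distribution and by the largest leverage, and we compute it. As an example, take the prior of \citet{M15} with $\nu=p$, Laplace errors, and designs whose leverages are at most $\rho/\log n$. The critical exponent is then
\begin{equation}\label{lapintro}
b^*=\frac1\rho\Big\{\sqrt{1+4\rho}-1-\log\frac{1+\sqrt{1+4\rho}}2\Big\},
\end{equation}
which falls from $1$ to $0$ as $\rho$ increases. Such a result cannot be reached through sub-Gaussian bounds on the errors, since Laplace errors are not sub-Gaussian. Nor can it be reached through a normal approximation, since the value for normal errors is $1$. No condition is imposed on the correlations between regressors.

Section 2 describes the mixtures and gives bounds on their marginals. Section 3.1 contains the main theorem, and Section 3.2 treats leverages of order smaller than $1/\log n$. Section 4 applies the results to priors in use, and Section 5 concludes. The proofs are collected in the Appendix.

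\section{Scaled inverse chi-square mixtures}
We work with the family
\begin{equation}\label{mix}
\pi(g)\propto g^{-1-\nu/2}\exp\{-\tau^2\nu/(2g)\},\qquad \nu\ge1,\quad n\le\tau^2\le n^{C},
\end{equation}
where $C$ is a constant and $\nu$ and $\tau$ may depend on $n$. The priors of \citet{M15} have $\tau^2=n^2$ and $\nu\in\{1,p\}$. The Zellner--Siow prior has $\tau^2=n$ and $\nu=1$.

\subsection{Ratios of marginal densities}
Let $P_\alpha$ be the orthogonal projection on the span of $\one$ and the columns of $\Xa$. Put
\[
r_\alpha=\yn'(I-P_\alpha)\yn,\qquad T=\|\yn-\bar y\one\|^2,\qquad N=(n-1)/2 .
\]
The standard formula for the marginal \citep[equation (2.2)]{M15} states that $m_\alpha(\yn)$ equals $\Phi(p(\alpha),r_\alpha)$ up to a factor free of $\alpha$, where
\[
\Phi(q,r)=\int_0^\infty(1+g)^{N-q/2}(T+gr)^{-N}\pi(g)\,dg .
\]
The following two assumptions keep the ratios $T/r_\alpha$ bounded with probability tending to one.

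\medskip
(A.1) $\|\mun\|^2\le Mn$ for a constant $M$.

\medskip
(A.2) The $e_i$ are i.i.d.\ from a distribution that does not depend on $n$ and has mean $0$ and variance $\sigma^2\in(0,\infty)$.

\medskip
\noindent We only need to know how $\Phi$ responds to a change in either argument. Define
\[
\tau_q=\tau\sqrt{\nu/(\nu+q)} .
\]

\begin{result}\label{res:marg}
Let $\pi$ be as in \eqref{mix}, and let $A\ge1$, $0\le q\le n-1$ and $0<T/A\le r\le r'\le T$. With $c_A=1/(24\sqrt{1+2A})$,
\[
\frac{c_A}{\tau_q}\le\frac{\Phi(q+1,r)}{\Phi(q,r)}\le\frac1{\tau_q}
\qquad\text{and}\qquad
\Big(\frac{r'}r\Big)^{N(1-A/\tau_q^2)}\le\frac{\Phi(q,r)}{\Phi(q,r')}\le\Big(\frac{r'}r\Big)^{N}.
\]
\end{result}

\section{Model selection consistency}
Let $M_\ac$ be the true model, that is, the smallest model containing $\mun$. It may change with $n$, and we write $k=p(\ac)$. Model selection consistency means that
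\begin{equation}\label{cons}
p(M_\ac\mid\yn)\xrightarrow{p}1 .
\end{equation}
Let $\cA_2=\{\alpha:\alpha\not\supseteq\ac\}$ and $\Delta_\alpha=\mun'(I-P_\alpha)\mun$. The next assumption separates the truth from the models in $\cA_2$. It is void when $k=0$.

\medskip
(A.3) $\displaystyle\min_{\alpha\in\cA_2}\frac{\Delta_\alpha}{|\ac\setminus\alpha|\log n}\to\infty$.

\medskip
\noindent On the model probabilities we assume the following.

\medskip
(A.4) There are a constant $C\ge1$ and numbers $\omega_n\in[n^{-C},1]$ such that
\[
C^{-1}\omega_n\le p(M_{\alpha\cup\{j\}})/p(M_\alpha)\le C\omega_n\qquad\text{whenever } j\notin\alpha .
\]

\noindent The prior enters our theorems only through
\begin{equation}\label{price}
\lambda_n=\tau_k/\omega_n .
\end{equation}
By Result \ref{res:marg}, this is the order of the factor by which the posterior penalizes one regressor added to the true model.

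We call the true model \emph{well separated} if $\|\mun\|^2\le n\sigma^2$ and $\Delta_\alpha\ge n\sigma^2/2$ for all $\alpha\in\cA_2$. When $p=O(n^b)$ with $b<1$, this implies (A.1) and (A.3). The counterexamples in this section are well separated, so their failure is not caused by weak signals.

\subsection{The critical exponent}
Let $H=\Xn(\Xn'\Xn)^{-1}\Xn'$. Its diagonal entries $h_1,\dots,h_n$ are the leverages, and they add up to $p$. For $0<\rho\le\infty$, let $\cD(\rho)$ be the class of sequences of designs with
\[
\limsup_{n\to\infty}\ \max_ih_i\,\log n\le\rho .
\]
In particular, $\cD(\infty)$ contains all designs. For the errors, define
\[
\Lambda(u)=\log E\exp(ue_1/\sigma),\qquad
\kappa(s)=\sup_{0<|u|\le s}\frac{2\Lambda(u)}{u^2},\quad 0<s\le\infty .
\]
Both may be infinite. Fatou's lemma, applied as $u\to0$, shows that $\kappa(s)\ge1$. For $\gamma>0$ put
\begin{equation}\label{B}
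B(\gamma,\rho)=\max\Big\{0,\ \sup_{t>0}\Big[t\sqrt{2\gamma}-\frac{t^2}2\,\kappa(t\sqrt\rho)\Big]\Big\}.
\end{equation}
Then $0\le B(\gamma,\rho)\le\gamma$.

\begin{thm}\label{thm:main}
Consider \eqref{model} with the prior \eqref{prior}, \eqref{mix}, and assume (A.2) and (A.4). Let $0<b<1$, $\gamma>0$ and $0<\rho\le\infty$.
\begin{enumerate}
\item[(i)] Suppose that $b<B(\gamma,\rho)$, $p=O(n^b)$ and $\lambda_n\ge n^{\gamma-o(1)}$. Then \eqref{cons} holds for every design in $\cD(\rho)$ and every true model satisfying (A.1) and (A.3).
\item[(ii)] Suppose that $b>B(\gamma,\rho)$, $p\asymp n^b$, $k\le p/2$ and $\lambda_n\le n^{\gamma+o(1)}$. Then there are a design in $\cD(\rho)$ and a well separated true model of size $k$ for which $p(M_\ac\mid\yn)\xrightarrow{p}0$. Moreover, the probability that $M_\ac$ is a posterior mode tends to zero.
\end{enumerate}
\end{thm}

\begin{remark}\label{rem:B}
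Formula \eqref{B} simplifies in several cases.
\begin{enumerate}
\item[(a)] For unrestricted designs, $B(\gamma,\infty)=\gamma/\kappa(\infty)$. In this case part (i) is a posterior counterpart of the sufficient condition of \citet{S14}, and part (ii) shows that the constant $\kappa(\infty)$ cannot be lowered.
\item[(b)] If $\kappa(\infty)=1$, as for normal, uniform and symmetric two-point errors, then $B(\gamma,\rho)=\gamma$ for all $\rho$.
\item[(c)] If $\Lambda$ is finite near $0$, then $B(\gamma,\rho)>0$ for finite $\rho$, and $B(\gamma,\rho)\to\gamma$ as $\rho\downarrow0$. Otherwise $B\equiv0$.
\item[(d)] Let $J(x)=\sup_u\{ux-\Lambda(u)\}$. If $\Lambda$ is even and $\Lambda(u)/u^2$ increases on $(0,\infty)$, then $B(\gamma,\rho)=J(\sqrt{2\gamma\rho})/\rho$. Laplace errors have $\Lambda(u)=-\log(1-u^2/2)$ for $u^2<2$. Hence $J(x)=R-1-\log\{(R+1)/2\}$ with $R=\sqrt{1+2x^2}$, and $\gamma=1$ gives \eqref{lapintro}.
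\end{enumerate}
\end{remark}

\begin{remark}
The failure in part (ii) is caused by a single irrelevant regressor. Part (i) thus says that no combination of regressors, however correlated, is more harmful at the level of exponents. This is the main difficulty when $\rho<\infty$. A direct Chernoff bound for a model with $j$ irrelevant regressors involves $\Lambda$ at points of order $\sqrt{j\rho}$, where it may be infinite. Lemma \ref{lem:proj} removes the dependence on $j$ with no loss in the constant.
\end{remark}

\begin{remark}\label{rem:ass}
\citet{M15} assumes that $\min_{\cA_2}\Delta_\alpha\ge\delta n^{1-s}$ for some $\delta>0$ and $s<(1-b)/2$. This inequality implies (A.3) for every $s<1-b$, and Result \ref{res:limits} shows that $s=1-b$ is not enough. Her assumption of bounded prior odds implies (A.4) with $\omega_n=1$. Our positive results use (A.4) only through the bound
\[
p(M_\alpha)/p(M_\ac)\le C^{|\alpha\triangle\ac|}\,\omega_n^{p(\alpha)-k},
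\]
so they also cover the one-sided condition in her Remark 3.3.
\end{remark}

\subsection{Consistency for smaller leverages}
By Remark \ref{rem:B}(c), errors without an exponential moment can defeat the procedure in every class $\cD(\rho)$. We therefore turn to leverages of smaller order. Call a sequence $\eta_n$ \emph{admissible} if $\eta_n\ge n^{b-1}$, the ratio $\eta_n/\eta_{n+1}$ is bounded, and $\eta_n\log n$ eventually decreases to $0$. The first requirement reflects the inequality $\max_ih_i\ge p/n$. The relevant condition on the errors is
\begin{equation}\label{tail}
\frac{n^b}{\eta_n}\,P\big(\eta_ne_1^2>\epsilon\log n\big)\to0\qquad\text{for every }\epsilon>0 .
\end{equation}

\begin{thm}\label{thm:small}
Consider \eqref{model} with the prior \eqref{prior}, \eqref{mix}, and assume (A.2) and (A.4). Let $0<b<1$ and let $\eta_n$ be admissible.
\begin{enumerate}
\item[(i)] Suppose that \eqref{tail} holds, $p=O(n^b)$, and $\lambda_n\ge n^{\gamma-o(1)}$ for some $\gamma>b$. Then \eqref{cons} holds for every design with $\max_ih_i=O(\eta_n)$ and every true model satisfying (A.1) and (A.3).
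\item[(ii)] Suppose that \eqref{tail} fails, $p\asymp n^b$ and $k\le p/2$. Then \eqref{cons} fails for some design with $\max_ih_i=O(\eta_n)$ and some well separated true model of size $k$.
\end{enumerate}
\end{thm}

\begin{remark}
Let $p\asymp n^b$ and $\eta_n=n^{b-1}$, so that no leverage exceeds a constant multiple of the average. Substituting $t^2=\epsilon n^{1-b}\log n$ shows that \eqref{tail} is equivalent to
\[
P(|e_1|>t)=o\big\{(t^{-2}\log t)^{1/(1-b)}\big\},\qquad t\to\infty .
\]
For Student errors with $d>2$ degrees of freedom, this means $b\le1-2/d$. A finite fourth moment suffices when $b\le1/2$. On such designs, Theorem 3.1 of \citet{M15} therefore holds with a fourth moment in place of normality, and no restriction to nested models is needed.
\end{remark}

\section{Consequences for some existing mixtures}
We now take $\omega_n=1$. This covers the uniform prior on $\cA$ and Bernoulli priors with a fixed inclusion probability. Table \ref{tab} lists four settings, each with a function $\gamma(b)$.

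\begin{table}[ht]
\centering
\caption{Critical exponents, with $\kappa=\kappa(\infty)$. The last column is the range given by \citet{M15} for normal errors; its final entry concerns $k=0$.}\label{tab}
\smallskip
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcccc}
\hline
Prior & True size $k$ & $\gamma(b)$ & $b^*$ for $\rho=\infty$ & $b^*$, normal & Earlier range\\
\hline
$\tau^2=n^2$, $\nu=p$ & arbitrary & $1$ & $1/\kappa$ & $1$ & $b<1/2$\\
$\tau^2=n^2$, $\nu=1$ & arbitrary & $1-b/2$ & $2/(2\kappa+1)$ & $2/3$ & $b<2/5$\\
Zellner--Siow & arbitrary & $(1-b)/2$ & $1/(2\kappa+1)$ & $1/3$ & --\\
Zellner--Siow & bounded & $1/2$ & $1/(2\kappa)$ & $1/2$ & $b<1/5$\\
\hline
\end{tabular}
\end{table}

The function $B(\gamma,\rho)$ is nondecreasing and convex in $\sqrt\gamma$, and it lies between $0$ and $\gamma$. With $B(0,\rho)=0$, it is therefore continuous in $\gamma\ge0$. Hence in each row the equation
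\[
b=B(\gamma(b),\rho)
\]
has exactly one root $b^*$ in $[0,1]$.

\begin{thm}\label{thm:table}
Assume (A.2), and (A.4) with $\omega_n=1$. Fix $0<\rho\le\infty$ and a row of Table \ref{tab}. If $0<b<b^*$ and $p=O(n^b)$, then \eqref{cons} holds for every design in $\cD(\rho)$ and every true model of that row satisfying (A.1) and (A.3). If $b^*<b<1$ and $p\asymp n^b$, then $p(M_\ac\mid\yn)\xrightarrow{p}0$ for some such design and true model.
\end{thm}

\begin{remark}
For normal errors, the last row agrees with \citet{MGC15}. Bounded errors can already lower the threshold considerably. If $e_1$ is a centered Bernoulli$(1/10)$ variable, the point $u=0.6\log9$ gives $\kappa(\infty)\ge40/(9\log9)>2$. For unrestricted designs, the first two rows then have $b^*<1/2$ and $b^*<2/5$. So normality in Theorem 3.1 of \citet{M15} cannot be replaced even by boundedness.
\end{remark}

Two further limitations apply to every error distribution.

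\begin{result}\label{res:limits}
Consider the prior \eqref{prior}, \eqref{mix} under (A.2) and (A.4), with $p\asymp n^b$, $0<b<1$, and $k=\lfloor p/2\rfloor$.
\begin{enumerate}
\item[(i)] If $\lambda_n=O(p)$ and (A.1) holds, then \eqref{cons} fails for every design. In particular, it fails at $b=2/3$ when $\tau^2=n^2$ and $\nu=\omega_n=1$.
\item[(ii)] There are a design and a true model satisfying (A.1), with $\min_{\cA_2}\Delta_\alpha\ge\sigma^2p/2$, for which $p(M_\ac\mid\yn)\xrightarrow{p}0$. The matrix $H$ of this design can be prescribed.
\end{enumerate}
\end{result}

\section{Concluding remarks}
For normal errors, the mixture with scale $n^2$ and $\nu=p$ is consistent for every $b<1$. For other errors, the exponent that can be guaranteed is $B(1,\rho)$. It depends on the design only through the largest leverage, which can be computed before the response is observed. When the errors have an exponential moment and $\rho<\infty$, formula \eqref{B} also shows how far $\tau$ must be raised, or $\omega_n$ lowered, to reach a given $b$.

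We have not settled the boundary case $b=B(\gamma,\rho)$ in general. The negative statements of Section 3 concern the least favourable design in a class, and a particular design may behave better. The case $p\ge n$ is outside our setting.

\appendix
\section{Proofs}
Posterior model probabilities do not change when $\yn$ is rescaled, so we take $\sigma=1$. Inequalities are asserted for all sufficiently large $n$. We write $L=\log n$, let $V$ be the column space of $\Xn$, and put
\[
O_\alpha=\frac{p(M_\alpha)m_\alpha(\yn)}{p(M_\ac)m_\ac(\yn)},\qquad\text{so that}\qquad
p(M_\ac\mid\yn)=\Big(1+\sum_{\alpha\ne\ac}O_\alpha\Big)^{-1}.
\]

Let $A=4M+6$ and let $P_F$ be the projection for the full model. For a fixed $\delta\in(0,1/(4A)]$ define
\[
\Omega_n=\big\{\|\en\|^2\le(1+\delta)n,\ \ \en'(I-P_F)\en\ge(1-\delta)n\big\}.
\]
The law of large numbers and the identity $E\,\en'P_F\en=p+1=o(n)$ give $P(\Omega_n)\to1$. Under (A.1), on $\Omega_n$,
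\begin{equation}\label{omega}
(1-\delta)n\le r_\alpha\le T\le An/2\quad\text{for all }\alpha,\qquad r_\ac\le(1+\delta)n .
\end{equation}
So on $\Omega_n$ all marginals are finite and Result \ref{res:marg} applies to all the $r_\alpha$. Also $\tau_q^2\ge n/(1+p)\to\infty$ for $q\le p$. The exponent $N(1-A/\tau_q^2)$ is therefore $(1+o(1))n/2$, uniformly in $q\le p$.

\subsection{Auxiliary results}
The first lemma is the main tool. Splitting a coefficient vector into a part controlled in $\ell_1$ and a part controlled by an exponential moment is a classical device; see \citet{MS90}. Here the splitting is done inside $V$, by projection on a polytope, and this is what preserves the constant.

\begin{lemma}\label{lem:proj}
Let $H$ be the orthogonal projection on a subspace $V$ of $\mathbb R^n$, with diagonal entries $h_i$. Let $d_i>0$ satisfy $d_i\ge h_i$, and let $t,K>0$ and $\ell\ge2$. Suppose that $\xi=(\xi_1,\dots,\xi_n)'$ has independent coordinates with
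\[
\log E\exp(s\xi_i)\le Ks^2/2\qquad\text{for }|s|\le t\sqrt{d_i}.
\]
Put $x=\ell/t+Kt/2$ and $\cE=\{|(H\xi)_i|\le x\sqrt{d_i}\text{ for all }i\}$. Then
\[
P(\cE^c)\le2\exp(-\ell)\sum_i\frac{h_i}{d_i},
\]
and
\[
E\big[\exp(v'\xi)1_{\cE}\big]\le\exp\Big(\frac{x^2}{2\ell}\cdot\frac{\|v\|^2}2\Big)\qquad\text{for every }v\in V .
\]
\end{lemma}

\begin{proof}
Let $\mathcal K=\{f\in V:|f_i|\le t\sqrt{d_i}\text{ for all }i\}$. By independence,
\begin{equation}\label{flat}
E\exp(f'\xi)\le\exp(K\|f\|^2/2),\qquad f\in\mathcal K .
\end{equation}

If $h_i=0$, then $(H\xi)_i=0$. If $h_i>0$, let $f$ be the $i$th column of $H$ multiplied by $t/\sqrt{h_i}$. Then $\|f\|=t$, and $\pm f\in\mathcal K$ because $|H_{ij}|\le\sqrt{h_ih_j}$. Put $y=\sqrt{d_i/h_i}\ge1$. Markov's inequality, \eqref{flat} and the identity $tx=\ell+Kt^2/2$ give
\[
P\big(|(H\xi)_i|>x\sqrt{d_i}\big)=P(|f'\xi|>txy)\le2\exp(Kt^2/2-txy)\le2\exp(-\ell y).
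\]
Since $\ell\ge2$, we have $\exp\{-\ell(y-1)\}\le y^{-2}=h_i/d_i$. Summing over $i$ proves the first claim.

Now fix $v\in V$, and let $f$ be the point of $\mathcal K$ nearest to $v$. This point is non-random. Within $V$, the gradient of the map $f\mapsto f_i$ is the $i$th column of $H$. The constraints are linear, so the Karush--Kuhn--Tucker conditions provide $z\in\mathbb R^n$ with
\[
v-f=Hz,\qquad z_if_i=t\sqrt{d_i}\,|z_i|\quad\text{for all }i .
\]
Since $Hf=f$, it follows that $(v-f)'f=z'f=t\sum_i\sqrt{d_i}|z_i|$. Hence, on $\cE$,
\[
(v-f)'\xi=z'H\xi\le x\sum_i\sqrt{d_i}|z_i|=\frac xt\,(v-f)'f\le\frac xt\big(\|v\|\|f\|-\|f\|^2\big).
\]
Combining this with \eqref{flat} and using $x/t-K/2=\ell/t^2$, we obtain
\[
E\big[\exp(v'\xi)1_\cE\big]\le\exp\Big(\frac xt\|v\|\|f\|-\frac{\ell}{t^2}\|f\|^2\Big)\le\exp\Big(\frac{x^2\|v\|^2}{4\ell}\Big).\qedhere
\]
\end{proof}

The second lemma turns such an inequality into consistency. The passage from linear to quadratic forms by an auxiliary normal vector is as in \citet{HKZ12}.

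\begin{lemma}\label{lem:suff}
Assume (A.1)--(A.4), $p=O(n^b)$ with $0<b<1$, and $\lambda_n\ge n^{\gamma-o(1)}$. Suppose that there are a constant $\kappa_0$ with $1\le\kappa_0<\gamma/b$ and events $\cE_n$ with $P(\cE_n)\to1$ such that
\begin{equation}\label{SG}
E\big[\exp(v'\en)1_{\cE_n}\big]\le2\exp(\kappa_0\|v\|^2/2)\qquad\text{for all }v\in V .
\end{equation}
Then \eqref{cons} holds.
\end{lemma}

\begin{proof}
Choose $\theta\in(b/\gamma,1/\kappa_0)$, so that $\theta<1$. Then choose $\delta\in(0,1/(4A)]$ so small that
\[
u:=\theta\kappa_0\{(1-\delta)^{-1}+2\delta\}<1 .
\]
For $\alpha\ne\ac$ put $\ab=\alpha\cup\ac$, $j=|\alpha\setminus\ac|$ and $l=|\ac\setminus\alpha|$. The matrices $\Pi_1=P_\ab-P_\ac$ and $\Pi_2=P_\ab-P_\alpha$ are projections on subspaces of $V$, of ranks $j$ and $l$. We bound $O_\alpha$ on $\Omega_n$ by passing through $\ab$.

We have $r_\ac-r_\ab=\|\Pi_1\en\|^2$ and $\tau_{k+i}^{-2}\le(1+i)\tau_k^{-2}$. The upper bounds in Result \ref{res:marg}, together with \eqref{omega}, give
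\begin{equation}\label{up}
\frac{m_\ab(\yn)}{m_\ac(\yn)}\le\tau_k^{-j}\sqrt{j!}\,\Big(\frac{r_\ac}{r_\ab}\Big)^N
\le\tau_k^{-j}\sqrt{j!}\,\exp\Big\{\frac{\|\Pi_1\en\|^2}{2(1-\delta)}\Big\}.
\end{equation}
Next let $D=r_\alpha-r_\ab=\|\Pi_2(\mun+\en)\|^2\ge0$. Since $\|\Pi_2\mun\|^2=\Delta_\alpha$, we have $D\ge\Delta_\alpha/2-\|\Pi_2\en\|^2$. Also $\log(r_\alpha/r_\ab)\ge D/r_\alpha\ge D/(An)$. The lower bounds in Result \ref{res:marg} and the inequality $\delta\le1/(4A)$ now give
\begin{equation}\label{down}
\frac{m_\alpha(\yn)}{m_\ab(\yn)}\le\Big(\frac\tau{c_A}\Big)^l\Big(\frac{r_\ab}{r_\alpha}\Big)^{n/4}
\le\Big(\frac\tau{c_A}\Big)^l\exp\big\{-\delta\Delta_\alpha/2+\delta\|\Pi_2\en\|^2\big\}.
\end{equation}

By (A.4), the prior odds are at most $(C\omega_n)^j(C/\omega_n)^l$. Both $\tau$ and $1/\omega_n$ are bounded by powers of $n$. So (A.3) gives, uniformly in $\alpha$,
\[
\{C\tau/(c_A\omega_n)\}^l\exp(-\delta\Delta_\alpha/2)\le n^{-2l/\theta}.
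\]
Put $Q=\theta\{(1-\delta)^{-1}\Pi_1+2\delta\Pi_2\}$. From \eqref{up} and \eqref{down}, on $\Omega_n$,
\[
O_\alpha^\theta\le(C/\lambda_n)^{\theta j}\sqrt{j!}\;n^{-2l}\exp(\en'Q\en/2).
\]
The matrix $Q$ is positive semidefinite with range in $V$. Its rank is at most $j+l$ and its norm is at most $u/\kappa_0$. Let $Z\sim N_n(\mathbf 0,I)$ be independent of $\en$. By Fubini's theorem and \eqref{SG},
\begin{align*}
E\big[\exp(\en'Q\en/2)1_{\cE_n}\big]&=E\big[\exp(Z'Q^{1/2}\en)1_{\cE_n}\big]\\
&\le2E\exp(\kappa_0Z'QZ/2)\le2(1-u)^{-(j+l)/2}.
\end{align*}
At most $p^{j+l}/j!$ models correspond to a given pair $(j,l)$. The map $y\mapsto y^\theta$ is subadditive, so for a constant $C_1$,
\[
E\Big[\Big(\sum_{\alpha\ne\ac}O_\alpha\Big)^\theta1_{\cE_n\cap\Omega_n}\Big]
\le2\sum_{(j,l)\ne(0,0)}\big(C_1p\lambda_n^{-\theta}\big)^j\big(C_1pn^{-2}\big)^l .
\]
The right side tends to $0$ because $b<\theta\gamma$ and $p<n$. Since $P(\cE_n\cap\Omega_n)\to1$, the lemma follows.
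\end{proof}

All our counterexamples are built as follows.

\begin{lemma}\label{lem:design}
Assume (A.2), (A.4) and $p=O(n^b)$ with $b<1$. Let $\bq_1,\dots,\bq_p$ be orthonormal and orthogonal to $\one$, and let $0\le k<p$. Put
\[
\bx_1=\bq_1-\sum_{2\le j\le k}\bq_j,\qquad \bx_j=\bq_j\quad(j\ge2).
\]
Let $\mun=\sqrt n\,\bq_1$ if $k\ge1$, and $\mun=\mathbf 0$ if $k=0$. Then $H=\sum_j\bq_j\bq_j'$, and the true model is $\ac=\{1,\dots,k\}$ and is well separated. Moreover, there is a constant $c>0$ such that, on $\Omega_n$,
\begin{equation}\label{oneodds}
O_{\ac\cup\{j\}}\ge c\lambda_n^{-1}\exp\{(1-\delta)(\bq_j'\en)^2/2\}\qquad\text{for all }j>k .
\end{equation}
\end{lemma}

\begin{proof}
The $\bx_j$ and the $\bq_j$ have the same span, and $\mun=\sqrt n\sum_{j\le k}\bx_j$. Suppose that $\alpha$ omits some $j\le k$. Consider the unit vector $\bq_1$ if $j=1$, and $(\bq_1+\bq_j)/\sqrt2$ otherwise. It is orthogonal to $\one$ and to every column of $\Xa$, and its inner product with $\mun$ is at least $\sqrt{n/2}$. Hence $\Delta_\alpha\ge n/2$.

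For $j>k$, the column $\bx_j=\bq_j$ is orthogonal to the true model. So $r_\ac-r_{\ac\cup\{j\}}=(\bq_j'\en)^2$, and by \eqref{omega},
\[
\log\frac{r_\ac}{r_{\ac\cup\{j\}}}\ge\frac{(\bq_j'\en)^2}{(1+\delta)n}.
\]
Since $(1+\delta)^{-1}>1-\delta$, (A.4) and the lower bounds in Result \ref{res:marg} give \eqref{oneodds}.
\end{proof}

\subsection{Proof of Result \ref{res:marg}}
Put $w=1/g$ and $\beta=\tau^2\nu/2\ge n/2$. Up to a factor free of $q$ and $r$,
\[
\Phi(q,r)=\int_0^\infty w^{(q+\nu)/2-1}\exp(-\beta w)\,\psi(w)\,dw,\qquad
\psi(w)=\frac{(1+w)^{N-q/2}}{(r+wT)^{N}}.
\]
Let $E_{q,r}$ denote expectation under the density proportional to this integrand. We have
\[
-(\log\psi)'(w)=\frac q{2(1+w)}+N\Big(\frac1{r/T+w}-\frac1{1+w}\Big)\in[0,nA]\subset[0,2A\beta].
\]
So $\psi(w)$ is nonincreasing and $\exp(2A\beta w)\psi(w)$ is nondecreasing. Let $W$ be a gamma variable with shape $(q+\nu)/2$ and rate $\beta$. By the likelihood ratio ordering, $w$ lies stochastically between $W/(1+2A)$ and $W$. Note that $EW=\tau_q^{-2}\le1$ and $EW^2\le3(EW)^2$.

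The first ratio in the statement equals $E_{q,r}\sqrt{w/(1+w)}$, which is at most $\sqrt{EW}=1/\tau_q$. The Paley--Zygmund inequality gives $P(W\ge EW/2)\ge1/12$. So $w\ge w_0:=\tau_q^{-2}/(2+4A)$ with probability at least $1/12$. The ratio is therefore at least $\sqrt{w_0/2}/12=c_A/\tau_q$.

The second ratio equals $E_{q,r'}\{(r'+wT)/(r+wT)\}^N$, which is at most $(r'/r)^N$. Since $T\le Ar$,
\[
\log\frac{r'+wT}{r+wT}=\int_r^{r'}\frac{dy}{y+wT}\ge\frac{\log(r'/r)}{1+Aw}\ge(1-Aw)\log\frac{r'}r .
\]
Jensen's inequality and the bound $E_{q,r'}w\le\tau_q^{-2}$ complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Part (i).} If $\rho=\infty$, the hypothesis says that $\kappa(\infty)<\gamma/b$. By independence, \eqref{SG} holds with $\kappa_0=\kappa(\infty)$ and with $\cE_n$ the whole sample space. So Lemma \ref{lem:suff} applies.

Let $\rho<\infty$. There is $t_0>0$ such that $K=\kappa(t_0\sqrt\rho)$ is finite and $t_0\sqrt{2\gamma}-Kt_0^2/2>b$. Keeping this $K$, choose $t_1\in(0,t_0)$ and $b_1$ with
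\begin{equation}\label{b1}
b<b_1<t_1\sqrt{2\gamma}-Kt_1^2/2 .
\end{equation}
Since $K\ge1$, we have $b_1<\gamma$. Put $\rho_1=\rho t_0^2/t_1^2>\rho$. Then $\max_ih_i\le\rho_1/L$ for large $n$. We apply Lemma \ref{lem:proj} with
\[
\xi=\en,\qquad d_i=\rho_1/L,\qquad t=t_1\sqrt L,\qquad \ell=b_1L .
\]
Its hypothesis holds because $t\sqrt{d_i}=t_0\sqrt\rho$. The exceptional event has probability at most $2n^{-b_1}pL/\rho_1$, which tends to $0$. By \eqref{b1},
\[
x=(b_1/t_1+Kt_1/2)\sqrt L\le\sqrt{2\gamma L},
\]
so $x^2/(2\ell)\le\gamma/b_1$. Thus \eqref{SG} holds with $\kappa_0=\gamma/b_1\in(1,\gamma/b)$, and Lemma \ref{lem:suff} gives \eqref{cons}.

\medskip
\emph{Part (ii).} We use two standard facts about the function $J(x)=\sup_u\{ux-\Lambda(u)\}$. First, $\Lambda$ is proper, convex and lower semicontinuous, so $\Lambda(u)=\sup_x\{ux-J(x)\}$ for every real $u$. Second, Cram\'er's lower bound \citep[Theorem 2.2.3]{DZ98} states that
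\begin{equation}\label{cramer}
\liminf_{m\to\infty}\frac1m\log P\Big(\Big|\frac1m\sum_{i\le m}e_i-x\Big|<\epsilon\Big)\ge-J(x)\qquad(x\in\mathbb R,\ \epsilon>0).
\end{equation}
Neither fact requires $\Lambda$ to be finite away from $0$.

\smallskip
\emph{Step 1: choice of weights.} Let $\mathcal C\subset\mathbb R^2$ be the convex hull of the points
\[
\big(x/a,\ J(x)/a^2\big),\qquad a\in\mathbb R,\quad 0<a^2\le\rho,\quad J(x)<\infty .
\]
We claim that $\mathcal C$ meets the open quadrant $\{(z,y):z>\sqrt{2\gamma},\ y<b\}$. If it does not, the two convex sets can be separated by a line. There are then $t,\theta\ge0$, not both zero, with
\begin{equation}\label{sep}
tz-\theta y\le t\sqrt{2\gamma}-\theta b\qquad\text{for all }(z,y)\in\mathcal C .
\end{equation}
Choose $x>0$ with $P(e_1\ge x)>0$. Then $J(x)\le-\log P(e_1\ge x)<\infty$. Letting $a\downarrow0$ shows that $z$ is unbounded above on $\mathcal C$. Hence $\theta>0$, and we may take $\theta=1$. Since $J(0)=0$, the origin lies in $\mathcal C$, which forces $t>0$. Taking the supremum over $x$ in \eqref{sep} gives
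\[
\Lambda(ta)/a^2\le t\sqrt{2\gamma}-b\qquad\text{for }0<a^2\le\rho .
\]
The supremum of the left side over $a$ is $t^2\kappa(t\sqrt\rho)/2$. So $b\le B(\gamma,\rho)$, contrary to the hypothesis. This proves the claim.

There are therefore finitely many triples $(w_i,a_i,x_i)$, not depending on $n$, with $w_i>0$, $\sum_iw_i=1$, $0<a_i^2\le\rho$ and
\[
z_0:=\sum_i\frac{w_ix_i}{a_i}>\sqrt{2\gamma},\qquad y_0:=\sum_i\frac{w_iJ(x_i)}{a_i^2}<b .
\]

\smallskip
\emph{Step 2: the design.} Form a vector that has, for each $i$, a group of $\lceil w_iL/a_i^2\rceil$ entries equal to $a_i/\sqrt L$. Its squared norm tends to $1$, and its entries have sum $O(\sqrt L)$. Append $\lceil L^2\rceil$ equal entries that make the total sum zero. Their sum of squares is $O(1/L)$. Finally, rescale the vector to unit length; the scale factor tends to $1$.

This vector has $O(L^2)$ entries, and $pL^2=o(n)$. So we can place $p$ copies $\bq_1,\dots,\bq_p$ of it on disjoint sets of coordinates in $\mathbb R^n$. Take the design and true model of Lemma \ref{lem:design}. The nonzero leverages are the squares of the entries of $\bq_1$. They are at most $(\max_ia_i^2+o(1))/L$, so the design belongs to $\cD(\rho)$.

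\smallskip
\emph{Step 3: an irrelevant regressor is preferred.} Fix $\gamma_1\in(\gamma,z_0^2/2)$ and $b_1\in(y_0,b)$. For a given $j$, consider the following event. In each group $i$ of $\bq_j$, the average of the errors is within $\epsilon$ of $x_i$, and the appended entries contribute at most $1$ to $\bq_j'\en$ in absolute value. By independence, \eqref{cramer} and Chebyshev's inequality, this event has probability at least $n^{-y_0-o(1)}\ge n^{-b_1}$. On it,
\[
\bq_j'\en\ge\sqrt L\,\Big(z_0-\epsilon\sum_i\frac{w_i}{|a_i|}-o(1)\Big)\ge\sqrt{2\gamma_1L},
\]
provided that $\epsilon$ is a small enough constant.

These events are independent for different $j$. At least one of those with $j>k$ occurs with probability at least $1-\exp(-pn^{-b_1}/2)$, which tends to $1$. Choose $\delta$ so small that $(1-\delta)\gamma_1>\gamma$. By \eqref{oneodds}, with probability tending to one,
\[
\max_{j>k}O_{\ac\cup\{j\}}\ge n^{(1-\delta)\gamma_1-\gamma-o(1)}\to\infty .
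\]
Both assertions of part (ii) follow. \qed

\subsection{Proof of Theorem \ref{thm:small}}
\emph{Part (i).} Multiplying $\eta_n$ by a constant larger than $1$ preserves admissibility and \eqref{tail}. So we may assume that $h_i\le\eta_n$ for all $i$. By Lemma \ref{lem:suff}, it is enough to prove \eqref{SG} for every $\kappa_0>1$. All vectors in $V$ vanish at the coordinates with $h_i=0$, and we discard these coordinates. For the others put
\[
s_i=2\sqrt{h_iL},\qquad a_i=\frac b8\sqrt{L/h_i},\qquad \tilde e_i=e_i1\{|e_i|\le a_i\}.
\]

\smallskip
\emph{Step 1: the truncation is negligible.} Let $t_m=(b/8)\sqrt{(\log m)/\eta_m}$. By admissibility, $t_m$ eventually increases to infinity, $t_m/t_{m-1}$ is bounded, and $t_m\le m$. For large $t$, define $m=m(t)$ by $t_{m-1}<t\le t_m$. Then $m(t)\ge t$. Condition \eqref{tail}, with $\epsilon=b^2/64$, gives
\begin{equation}\label{G}
G(t):=t^2P(|e_1|>t)\le t_m^2P(|e_1|>t_{m-1})=o(m^{-b}\log m),\qquad t\to\infty .
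\end{equation}
Since $a_i\ge t_n$, we have $m(a_i)\ge n$. Therefore
\begin{equation}\label{trunc}
\zeta_n^2:=\sum_iP(|e_i|>a_i)=\frac{64}{b^2L}\sum_ih_iG(a_i)=o(pn^{-b})\to0 .
\end{equation}
As $Ee_i=0$ and $Ee_i^2=1$, the Cauchy--Schwarz inequality gives $(E\tilde e_i)^2\le P(|e_i|>a_i)$. So $\sum_i(E\tilde e_i)^2\le\zeta_n^2$.

\smallskip
\emph{Step 2: exponential moments.} We show that
\begin{equation}\label{epsn}
\epsilon_n:=\max_iE\big[\tilde e_i^2\{\exp(s_i|\tilde e_i|)-1\}\big]\to0 .
\end{equation}
For $s,t\ge0$, the derivative in $t$ of $t^2\{\exp(st)-1\}$ is at most $3t\{\exp(2st)-1\}$. Hence
\[
\epsilon_n\le3\int_0^\infty\max_i\big[\{\exp(2s_it)-1\}1\{t\le a_i\}\big]\,\frac{G(t)}t\,dt .
\]
Since $\max_is_i\to0$, the integrand tends to $0$ pointwise and is uniformly bounded on bounded intervals. Now let $t\le a_i$ exceed a suitable constant, and put $m=m(t)$. If $m\ge n$, then
\[
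2s_it\le2s_ia_i=(b/2)L\le(b/2)\log m .
\]
If $m<n$, the monotonicity of $\eta_n\log n$ gives
\[
2s_it\le4\sqrt{\eta_m\log m}\;t_m=(b/2)\log m .
\]
By \eqref{G}, for large $t$ the integrand is thus at most $m^{b/2}m^{-3b/4}/t\le t^{-1-b/4}$. Dominated convergence proves \eqref{epsn}.

\smallskip
\emph{Step 3: projection.} Let $\xi_i=\tilde e_i-E\tilde e_i$. The inequality $\exp(y)\le1+y+y^2\exp(|y|)/2$ yields
\[
\log E\exp(s\xi_i)\le(1+\epsilon_n)s^2/2\qquad\text{for }|s|\le s_i .
\]
Apply Lemma \ref{lem:proj} with $d_i=h_i$, $t=2\sqrt L$, $\ell=2L$ and $K=1+\epsilon_n$. Its event $\cE$ has $P(\cE^c)\le2/n$, and $x^2/(2\ell)=(1+\epsilon_n/2)^2\to1$. Let
\[
\cE_n=\cE\cap\{e_i=\tilde e_i\text{ for all }i\}.
\]
By \eqref{trunc}, $P(\cE_n)\to1$. On $\cE_n$, for every $v\in V$,
\[
v'\en\le v'\xi+\zeta_n\|v\|\le v'\xi+\zeta_n(1+\|v\|^2).
\]
So \eqref{SG} holds for any fixed $\kappa_0>1$ and all large $n$.

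\medskip
\emph{Part (ii).} Choose $\epsilon>0$ for which \eqref{tail} fails, and put $\pi_n=P(\eta_ne_1^2>\epsilon L)$. Along a subsequence, $n^b\pi_n/\eta_n$ is bounded away from $0$. Let $m=\lfloor\zeta/\eta_n\rfloor$, where $\zeta>0$ is a small constant. Then $m\to\infty$, and $m\pi_n\le\zeta/(\epsilon L)\to0$. Since $\eta_n\ge n^{b-1}$, we also have $2mp\le n$ when $\zeta$ is small.

Take $\bq_1,\dots,\bq_p$ with disjoint supports, each having $m$ entries $(2m)^{-1/2}$ and $m$ entries $-(2m)^{-1/2}$. The design of Lemma \ref{lem:design} then has $\max_ih_i=1/(2m)=O(\eta_n)$.

For $i$ in the support of $\bq_j$, consider the event that $\eta_ne_i^2>\epsilon L$ and that the other coordinates contribute at most $2$ to $\bq_j'\en$ in absolute value. By independence and Chebyshev's inequality, it has probability at least $3\pi_n/4$. Two such events occur together with probability at most $\pi_n^2$. By Bonferroni's inequality, their union over $i$ has probability at least
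\[
\tfrac32m\pi_n-2m^2\pi_n^2\ge m\pi_n .
\]
On this union, $|\bq_j'\en|\ge\sqrt{\epsilon L/(2\zeta)}-2$. The variables $\bq_j'\en$ are independent, so
\[
P\Big(\max_{j>k}(\bq_j'\en)^2\ge\frac{\epsilon L}{4\zeta}\Big)\ge1-\exp(-pm\pi_n/2).
\]
The right side is bounded away from $0$ along the subsequence. When this event and $\Omega_n$ both occur, \eqref{oneodds} gives
\[
\max_{j>k}O_{\ac\cup\{j\}}\ge c\lambda_n^{-1}n^{\epsilon/(16\zeta)} .
\]
As $\lambda_n$ is bounded by a fixed power of $n$, this tends to infinity if $\zeta$ is small enough. Hence \eqref{cons} fails. \qed

\subsection{Proofs of Theorem \ref{thm:table} and Result \ref{res:limits}}
\emph{Theorem \ref{thm:table}.} In every row, \eqref{price} and $k\le p=O(n^b)$ give $\lambda_n\ge cn^{\gamma(b)}$ for some $c>0$. If $p\asymp n^b$, then $\lambda_n\asymp n^{\gamma(b)}$ for $k=\lfloor p/2\rfloor$ in the first three rows and for $k=0$ in the last. The function $b-B(\gamma(b),\rho)$ is strictly increasing and vanishes at $b^*$. The two claims now follow from the two parts of Theorem \ref{thm:main}. \qed

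\medskip
\noindent\emph{Result \ref{res:limits}.} (i) The function $\Phi(q,r)$ is nonincreasing in $r$. So Result \ref{res:marg} and (A.4) give $O_{\ac\cup\{j\}}\ge c_A/(C\lambda_n)$ on $\Omega_n$ for every $j\notin\ac$. There are at least $p/2$ such indices, so the sum of these odds is bounded away from $0$.

(ii) Use the design of Lemma \ref{lem:design}, with $\bq_1,\dots,\bq_p$ an orthonormal basis of the range of $H$, but take $\mun=\sqrt p\,\bq_1$. The argument given there shows that $\Delta_\alpha\ge p/2$ on $\cA_2$. On $\Omega_n$, Result \ref{res:marg} and (A.4) show that the odds of the null model satisfy
\[
O_\emptyset\ge(\tau_p/C)^k(r_\ac/T)^N\ge(\tau_p/C)^k\exp\{-(T-r_\ac)\}.
\]
Here $T-r_\ac\ge0$ and $E(T-r_\ac)=p+k=O(k)$, while $\tau_p\to\infty$. Hence $O_\emptyset\to\infty$ in probability. \qed

\end{document}
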